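\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\rhoT}{\overline\rho_T}
\newcommand{\cH}{c_{\mathcal{H},T}}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the error bound for learning\\ interaction kernels in mean-field equations}
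\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lang and Lu estimate the interaction kernel of a mean-field equation by least squares from the values of one solution on a space-time mesh. Their main theorem bounds the discretization error by an explicit multiple of $\Delta x+\Delta t$. We give a short, self-contained proof with the same constants. We regard the data as a measure and compare it with the solution through one inequality for functions of bounded variation. No derivative of a convolution has to be estimated, and the finite difference in time needs no error analysis. The argument also covers continuous piecewise linear bases and solutions on the whole line.
\end{abstract}

\tableofcontents

\section{Introduction}
This paper concerns the recovery of the \emph{interaction kernel} $\phi$ in the mean-field equation
\begin{equation}\label{eq:MFE}
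\partial_t u=\nu\,\partial_{xx}u+\partial_x[u\,(K_\phi*u)],\qquad x\in\R,\quad 0<t<T,
\end{equation}
when one solution is known at the nodes of a mesh with steps $\Delta x$ and $\Delta t$. Here $\nu>0$ is given, $K_\phi(x)=\phi(|x|)\sign x$, and each $u(\cdot,t)$ is a probability density supported in a bounded interval $\Omega$. The equation describes a large population of Brownian particles that interact in pairs.

For finitely many particles, the kernel can be learned from trajectories \cite{BFHM17,LZTM19}. For density data, Lang and Lu \cite{LL20} introduced a quadratic error functional and minimized its Riemann sum approximation over an $n$-dimensional space $\mH$. Their main result, \cite[Theorem 3.5]{LL20}, is set in one space dimension. It compares the resulting estimator $\widehat\phi_{n,M,L}$ with the projection $\widehat\phi_n$ of $\phi$ on $\mH$:
\begin{equation}\label{eq:LL}
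\norm{\widehat\phi_{n,M,L}-\widehat\phi_n}_\HH\le 2\cH^{-1}\big(c^b\sqrt n+c^An\norm{\phi}_\HH\big)(\Delta x+\Delta t).
\end{equation}
The norm and the constants are recalled in Section \ref{sec:conv}. Carrillo, Estrada-Rodriguez, Mikol\'as and Tang \cite{CEMT24} extended the method of \cite{LL20} to nonlinear diffusion and noisy data. Identifiability is studied in \cite{LL21}, a general class of such functionals in \cite{GLL24}, and weak-form estimators from particle data in \cite{MB21,WL26,IK26}. We know of no earlier simplification of the proof of \eqref{eq:LL}.

The work in proving \eqref{eq:LL} is to bound the numerical error in the normal equation. In \cite{LL20} this takes Proposition 3.9 and four lemmas. The lemmas give two Riemann sum estimates, error bounds for three discrete convolutions, four bounds on convolutions and their derivatives, and an error bound for the finite difference. We use one quadrature inequality (Lemma \ref{lem:quad}) and three observations.
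\begin{itemize}
\item The exact and the discrete normal matrix integrate the same function against the threefold products of two measures, the solution $\mu$ and the data $\hmu$. It therefore suffices to test $\mu-\hmu$ in one variable.
\item The difference quotient in time is the exact mean of $\partial_tu$ over a time step. It disappears when the sum over time steps is written as an integral.
\item By the equation, the terms of the normal vector combine into a single convolution with the kernel being tested. The estimate used for the matrix then applies again.
\end{itemize}
Working with variation also accounts for the jump of $K_\psi$ at the origin when $\psi(0)\ne0$, which the derivative bounds of \cite{LL20} leave out. The printed formulas and statement of \cite{LL20} need a few corrections and clarifications, whatever the proof. We list them in Remarks \ref{rmk:formulas} and \ref{rmk:statement}.

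The tools are classical. Lemma \ref{lem:quad} rests on the trapezoid inequality for functions of bounded variation, a relative of Koksma's inequality; see \cite[Theorem A]{CDP00}, where it is credited to Dragomir. Exchanging the factors of a product measure one at a time is standard, and three-particle expressions for the quadratic form are familiar from work on coercivity \cite{LLMTZ19}. Lemma \ref{lem:flux} is a pointwise version of the integration by parts in \cite[Theorem 2.1]{LL20}. The passage from the normal equation to the estimator is the argument of Strang's first lemma \cite[Section 4.1]{Ciarlet}, and is in substance that of \cite{LL20}. We prove everything we use.

Section \ref{sec:est} defines the estimator. Section \ref{sec:conv} proves the error bound and derives the rate of convergence. Section \ref{sec:concl} discusses extensions, and Appendix \ref{app} contains the quadrature inequality.

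\paragraph{Notation}
Table \ref{tab} lists the main symbols. Norms of $u$ are taken over $\Omega\times[0,T]$, and norms of kernels over the range of distances $[0,|\Omega|]$. The norm $\norm{\cdot}_{k,\infty}$ is the sum of the supremum norms of the derivatives of orders $0,\dots,k$. Thus $\norm{u}_{1,\infty}=\norm{u}_\infty+\norm{\nabla_{x,t}u}_\infty$. Convolutions act in $x$, and $\sign 0=0$.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$D=|\Omega|$, $R_\Omega=D/2$ & length and radius of $\Omega$\\
$K_\psi(x)=\psi(|x|)\sign x$ & odd extension of a kernel $\psi$\\
$\Psi(x)=\int_0^{|x|}\psi(r)\,dr$, $\psi'(x)=\psi'(|x|)$ & potential and derivative of $\psi$, as even functions\\
$\Var f$ & pointwise total variation of $f$ on $\Omega$\\
$h=\Delta x+\Delta t$ & mesh size\\
\bottomrule
\end{tabular}
\end{table}

\section{Estimation of the interaction kernel}\label{sec:est}
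We work in the setting of \cite[Section 3]{LL20}. The solution $u$ belongs to $W^{2,\infty}(\Omega\times[0,T])$, vanishes on $\partial\Omega$ and outside $\Omega$, and satisfies \eqref{eq:MFE} in the sense of distributions.

\subsection{The error functional and its minimizer}
Let $\rhoT$ be the time average of the law of $|X-X'|$, where $X$ and $X'$ are independent with density $u(\cdot,t)$. Set
\[
A(\psi,\chi)=\frac1T\int_0^T\!\!\int_\Omega (K_\psi*u)(K_\chi*u)\,u\,dx\,dt .
\]
The space $\HH$ is either $L^2(\rhoT)$ or the space with inner product $A$, which \cite{LL20} calls the RKHS. We assume $\phi\in\HH$. In both cases Jensen's inequality gives
\begin{equation}\label{eq:norms}
A(\psi,\psi)^{1/2}\le\norm{\psi}_\HH\le\norm{\psi}_\infty .
\end{equation}
By Cauchy--Schwarz, the function $J=u\,(K_\phi*u)$ therefore satisfies
\begin{equation}\label{eq:J}
\frac1T\int_0^T\norm{J(\cdot,t)}_{L^1}\,dt\le\norm{\phi}_\HH .
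\end{equation}

For a Lipschitz kernel $\psi$, the error functional of \cite{LL20} is $\mE(\psi)=A(\psi,\psi)-2b(\psi)$, where
\begin{equation}\label{eq:b}
b(\psi)=\frac1T\int_0^T\!\!\int_\Omega g_\psi\,u\,dx\,dt,\qquad
g_\psi=\nu\big(\psi'*u+2\psi(0)u\big)-\Psi*\partial_tu .
\end{equation}
The factor multiplying $\nu$ is $\partial_{xx}\Psi*u$, because $\partial_x\Psi=K_\psi$ and $\partial_xK_\psi=\psi'+2\psi(0)\delta_0$.

\begin{lemma}\label{lem:flux}
For almost every $t$, we have $g_\psi=-K_\psi*J$ at every point of $\Omega$. Consequently $b(\psi)=A(\phi,\psi)$.
\end{lemma}
\begin{proof}
For almost every $t$, the function $\nu\partial_xu+J$ vanishes outside $\Omega$ and has the bounded $x$-derivative $\partial_tu$. Integrating by parts twice,
\[
\Psi*\partial_tu=K_\psi*(\nu\partial_xu+J)=\nu\big(\psi'*u+2\psi(0)u\big)+K_\psi*J .
\]
This is the first claim. As $K_\psi$ is odd, it gives $\int g_\psi u\,dx=\int (K_\psi*u)J\,dx$, and hence the second.
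\end{proof}

When $A$ is positive definite on a finite-dimensional space $\mH$, the minimizer $\widehat\phi_n$ of $\mE$ on $\mH$ is thus the $A$-orthogonal projection of $\phi$. It solves the normal equation
\begin{equation}\label{eq:normal}
A(\widehat\phi_n,\psi)=b(\psi)\qquad\text{for all }\psi\in\mH .
\end{equation}

\subsection{The estimator on a mesh}
Write $\Omega=[x_0,x_M]$ with $x_m=x_0+m\Delta x$, and let $t_l=l\Delta t$ with $t_L=T$. The data are the values $u(x_m,t_l)$. The discrete convolution and the difference quotient are
\[
(f\circledast w)(x,t)=\Delta x\sum_{m=1}^Mf(x-x_m)\,w(x_m,t),\qquad
\widehat{\partial_tu}(x,t_l)=\frac{u(x,t_l)-u(x,t_{l-1})}{\Delta t}.
\]
The Riemann sums for $A$ and $b$ are
\begin{align*}
A_{M,L}(\psi,\chi)&=\frac{\Delta x}{L}\sum_{l=1}^L\sum_{m=1}^M\big[(K_\psi\circledast u)(K_\chi\circledast u)\,u\big](x_m,t_l),\\
b_{M,L}(\psi)&=\frac{\Delta x}{L}\sum_{l=1}^L\sum_{m=1}^M\big[\nu\big(\psi'\circledast u+2\psi(0)u\big)u-\widehat{\partial_tu}\,(\Psi\circledast u)\big](x_m,t_l).
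\end{align*}
The estimator $\widehat\phi_{n,M,L}$ minimizes $\mE_{M,L}(\psi)=A_{M,L}(\psi,\psi)-2b_{M,L}(\psi)$ on $\mH$, so that
\begin{equation}\label{eq:normalML}
A_{M,L}(\widehat\phi_{n,M,L},\psi)=b_{M,L}(\psi)\qquad\text{for all }\psi\in\mH .
\end{equation}

\begin{remark}[The printed formulas]\label{rmk:formulas}
In a basis of $\mH$, these are formulas (2.17)--(2.20) of \cite{LL20}, with three slips corrected. First, the viscous term has the sign given in \cite[Theorem 2.1]{LL20}; it is reversed in (2.13) and (2.18) there. Second, $\partial_xK_\psi$ includes its atom $2\psi(0)\delta_0$, which is absent for kernels vanishing at $0$. Third, the discrete convolution runs over all differences of nodes, as in the proof of \cite[Lemma A.2]{LL20}, and not only over those lying in $\Omega$. Without these corrections $b_{M,L}$ need not tend to $A(\phi,\cdot)$.
\end{remark}

\section{Convergence in the mesh size}\label{sec:conv}
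The conditions on the hypothesis space are those of \cite{LL20}.

\begin{assumption}[Hypothesis space]\label{ass}
The space $\mH$ has a basis $\phi_1,\dots,\phi_n$ of $W^{2,\infty}$ functions that is orthonormal in $\HH$. We write $c_\mH^{k,\infty}=\max_i\norm{\phi_i}_{k,\infty}$ for $k=1,2$.
\end{assumption}

\begin{definition}[Coercivity]
The coercivity condition holds on $\mH$ if
\[
\cH:=\min\{A(\psi,\psi):\psi\in\mH,\ \norm{\psi}_\HH=1\}>0 .
\]
\end{definition}

By \eqref{eq:norms} we have $\cH\le1$, and equality holds when $\HH$ is the RKHS. The constants in \eqref{eq:LL} are
\[
c^A=2|\Omega|(1+|\Omega|)\,(c_\mH^{1,\infty})^2\norm{u}_{1,\infty}^2,\qquad
c^b=3|\Omega|(1+R_\Omega+\nu)\,c_\mH^{2,\infty}\big(\norm{u}_{1,\infty}^2+\norm{u}_{2,\infty}\big).
\]
Reading $R_\Omega$ as the diameter of $\Omega$ would only enlarge $c^b$.

\subsection{The error bound and the rate}

\begin{theorem}[Error bound]\label{thm:main}
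Let Assumption \ref{ass} and the coercivity condition hold, and let the mesh satisfy
\begin{equation}\label{eq:mesh}
nc^A(\Delta x+\Delta t)\le\cH/2 .
\end{equation}
Then \eqref{eq:normalML} has a unique solution, and
\begin{equation}\label{eq:main}
\norm{\widehat\phi_{n,M,L}-\widehat\phi_n}_\HH\le
2\cH^{-1}\Big(c^b\sqrt n+c^An\max\big\{\norm{\phi}_\HH,\norm{\widehat\phi_n}_\HH\big\}\Big)(\Delta x+\Delta t).
\end{equation}
In particular, \eqref{eq:LL} holds when $\widehat\phi_n$ is the orthogonal projection of $\phi$ on $\mH$ in $\HH$, as it is taken to be in \cite{LL20}.
\end{theorem}

\begin{proof}
The norm of a symmetric bilinear form on $\mH$ is the largest absolute value of its quadratic form on unit vectors. By Proposition \ref{prop} below, $A-A_{M,L}$ therefore has norm at most $\frac{13}{16}nc^Ah\le\cH/2$. So $A_{M,L}$ is coercive with constant $\cH/2$, and \eqref{eq:normalML} is uniquely solvable. For $e=\widehat\phi_{n,M,L}-\widehat\phi_n$, the two normal equations and Proposition \ref{prop} give
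\begin{align*}
\tfrac12\cH\norm{e}_\HH^2\le A_{M,L}(e,e)&=(b_{M,L}-b)(e)+(A-A_{M,L})(\widehat\phi_n,e)\\
&\le\Big(c^b\sqrt n+\tfrac{3}{16}nc^A\norm{\phi}_\HH+\tfrac{13}{16}nc^A\norm{\widehat\phi_n}_\HH\Big)h\,\norm{e}_\HH .
\end{align*}
This proves \eqref{eq:main}. An orthogonal projection satisfies $\norm{\widehat\phi_n}_\HH\le\norm{\phi}_\HH$, which gives \eqref{eq:LL}.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rmk:statement}
Theorem \ref{thm:main} makes explicit two points that are implicit in \cite[Theorem 3.5]{LL20}.

(a) The proof there takes the mesh so fine that its bound $nc^Ah$ for the matrix error is at most $\cH/2$. This is \eqref{eq:mesh}. Some restriction is necessary, since $A_{M,L}$ is singular when $ML<n$.

(b) There, $\widehat\phi_n$ denotes both the solution of \eqref{eq:normal} and the orthogonal projection in $\HH$. The two always agree in the RKHS. In $L^2(\rhoT)$ they agree, for example, if $\phi\in\mH$ or if $\mH$ is spanned by eigenfunctions of $A$. If they differ, then \eqref{eq:LL} is false for the orthogonal projection on fine meshes, because by \eqref{eq:main} the estimator has a different limit. In that case \eqref{eq:main} still bounds the distance to the true limit, and $\norm{\widehat\phi_n}_\HH\le\cH^{-1/2}\norm{\phi}_\HH$ by coercivity and \eqref{eq:norms}.
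\end{remark}

Continuous-time data ($\Delta t=0$, $L=\infty$) are covered by the same proof, with $t$ in place of $t_l$. The rate in \cite[Theorem 3.7]{LL20} then comes from balancing two errors, exactly as there.

\begin{corollary}[Rate of convergence]
Suppose that $\norm{\widehat\phi_{n,M,\infty}-\widehat\phi_n}_\HH\lesssim n(\Delta x)^\alpha$ and $\norm{\widehat\phi_n-\phi}_\HH\lesssim n^{-s}$. For $n\asymp(\Delta x)^{-\alpha/(s+1)}$,
\[
\norm{\widehat\phi_{n,M,\infty}-\phi}_\HH\lesssim(\Delta x)^{\alpha s/(s+1)},\qquad
0\le\mE(\widehat\phi_{n,M,\infty})+A(\phi,\phi)\lesssim(\Delta x)^{2\alpha s/(s+1)} .
\]
Under \eqref{eq:mesh}, the second bound also holds for $\mE_{M,\infty}(\widehat\phi_n)-\mE_{M,\infty}(\widehat\phi_{n,M,\infty})$.
\end{corollary}
\begin{proof}
Both errors are $O((\Delta x)^{\alpha s/(s+1)})$, which gives the first bound. The second follows from $\mE(\psi)+A(\phi,\phi)=A(\psi-\phi,\psi-\phi)$ and \eqref{eq:norms}. With $e$ as above, the last difference equals $A_{M,\infty}(e,e)\le\frac32\norm{e}_\HH^2$.
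\end{proof}

Theorem \ref{thm:main} gives the first hypothesis with $\alpha=1$ and a constant depending on $\mH$. Uniformity of that constant in $n$ is an assumption, here as in \cite{LL20}. We read the doubled rate of \cite{LL20} as a statement about the two differences above. The value of $\mE_{M,\infty}$ itself also contains a quadrature error, and we do not claim that rate for it.

\subsection{Consistency of the normal equation}

\begin{proposition}\label{prop}
Under the hypotheses of Theorem \ref{thm:main}, every $\psi\in\mH$ with $\norm{\psi}_\HH=1$ satisfies
\[
|(A-A_{M,L})(\psi,\psi)|\le\tfrac{13}{16}nc^Ah,\qquad
|(b-b_{M,L})(\psi)|\le\big(c^b\sqrt n+\tfrac3{16}nc^A\norm{\phi}_\HH\big)h .
\]
\end{proposition}

\begin{proof}
Put $U=\norm{u}_{1,\infty}$, $p=D\norm{u}_\infty$ and $q=D\norm{\nabla_{x,t}u}_\infty$, so that $p+q=DU$. Unit mass gives $p\ge1$, and hence $\max\{p,4q\}\le(DU)^2$. The boundary condition gives $\norm{u}_\infty\le q/2$. Also $\norm{\psi}_\infty\ge1$ by \eqref{eq:norms}, and $\norm{\psi}_{k,\infty}\le\sqrt n\,c_\mH^{k,\infty}$ by Cauchy--Schwarz. In particular,
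\begin{equation}\label{eq:const}
8q\le2(DU)^2\norm{\psi}_{1,\infty}^2\le nc^A .
\end{equation}

\emph{The data as a measure.} For $t\in(t_{l-1},t_l]$, let
\[
\mu=u(x,t)\,dx,\qquad \hmu=\Delta x\sum_{m=1}^Mu(x_m,t_l)\,\delta_{x_m}.
\]
Lemma \ref{lem:quad} with $w=u$ says that
\begin{equation}\label{eq:key}
\Big|\int f\,d(\mu-\hmu)\Big|\le N(f)\,h,\qquad N(f):=q\norm{f}_\infty+\tfrac12\norm{u}_\infty\Var f .
\end{equation}
Taking $f=1$ and using \eqref{eq:const} and \eqref{eq:mesh}, we see that $\hmu$ has mass $\theta\le1+qh\le\frac{17}{16}$. For $y\in\Omega$, the function $K_\psi(\cdot-y)=-K_\psi(y-\cdot)$ has variation at most $2\norm{\psi}_\infty+D\norm{\psi'}_\infty$, jump included. Hence
\begin{equation}\label{eq:kappa}
\begin{gathered}
N\big(K_\psi(\cdot-y)\big)\le\kappa:=\tfrac32q\norm{\psi}_\infty+\tfrac12p\norm{\psi'}_\infty,\\
\kappa\le\kappa\norm{\psi}_\infty\le\tfrac38(DU)^2\norm{\psi}_{1,\infty}^2\le\tfrac3{16}nc^A .
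\end{gathered}
\end{equation}

\emph{The matrix.} By definition, $(A-A_{M,L})(\psi,\psi)$ is the time average of the integral of $k(x,y,z)=K_\psi(x-y)K_\psi(x-z)$ against
\[
\mu^{\otimes3}-\hmu^{\otimes3}=(\mu-\hmu)\otimes\mu\otimes\mu+\hmu\otimes(\mu-\hmu)\otimes\mu+\hmu\otimes\hmu\otimes(\mu-\hmu).
\]
As a function of $y$ alone or of $z$ alone, $k$ has $N(k)\le\kappa\norm{\psi}_\infty$. As a function of $x$ it has $N(k)\le2\kappa\norm{\psi}_\infty$, by the product rule for variation. So \eqref{eq:key} bounds the integral by
\[
(2+\theta+\theta^2)\,\kappa\norm{\psi}_\infty h\le\tfrac{13}{3}\cdot\tfrac3{16}\,nc^Ah=\tfrac{13}{16}nc^Ah .
\]

\emph{The vector.} Since $\Psi$ is even and $\widehat{\partial_tu}(x,t_l)$ is the mean of $\partial_tu(x,\cdot)$ over $(t_{l-1},t_l]$, the number $b_{M,L}(\psi)$ is exactly the time average of $\int\widehat g\,d\hmu$, where
\[
\widehat g(x,t)=\nu(\psi'\circledast u)(x,t_l)+2\nu\psi(0)u(x,t_l)-(\Psi\circledast\partial_tu)(x,t).
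\]
Thus $(b-b_{M,L})(\psi)$ is the time average of
\begin{equation}\label{eq:split}
\int g_\psi\,d(\mu-\hmu)+\int(g_\psi-\widehat g)\,d\hmu .
\end{equation}
By Lemma \ref{lem:flux}, $g_\psi=-\int K_\psi(\cdot-y)J(y,t)\,dy$. By \eqref{eq:key} and \eqref{eq:kappa}, the first term of \eqref{eq:split} is therefore at most $\kappa h\norm{J(\cdot,t)}_{L^1}$ in absolute value. By \eqref{eq:J}, this averages to at most $\frac3{16}nc^A\norm{\phi}_\HH h$.

For the second term, compare the three summands of $\widehat g$ with those of $g_\psi$ in \eqref{eq:b}. For the first, use \eqref{eq:key} with $f=\psi'(x-\cdot)$, whose variation is at most $D\norm{\psi''}_\infty$. For the second, use $|u(x,t)-u(x,t_l)|\le Uh$. For the third, use Lemma \ref{lem:quad} with $w=\partial_tu$, $s=t$ and $f=\Psi(x-\cdot)$, whose supremum norm and variation are at most $D\norm{\psi}_\infty$. This gives
\[
|g_\psi-\widehat g|\le\Big[\nu DU+2\nu U+D\big(D+\tfrac12\big)\norm{u}_{2,\infty}\Big]\norm{\psi}_{2,\infty}\,h .
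\]
Since $U\le\norm{u}_{2,\infty}$ and $U\le DU^2$, the bracket is at most $2D(1+R_\Omega+\nu)(U^2+\norm{u}_{2,\infty})$. The second term of \eqref{eq:split} is thus at most $\frac23\theta\,c^b\sqrt n\,h\le c^b\sqrt n\,h$ in absolute value.
\end{proof}

\section{Conclusion and extensions}\label{sec:concl}
The error bound of \cite{LL20}, constants included, follows from testing the difference between the solution and the data against functions of bounded variation. The same proof gives $\norm{\widehat\phi_{n,M,L}-\widehat\phi_n}_\HH\le Ch$ for small $h$, with other constants, in two further cases.
\begin{itemize}
\item \emph{Less regular bases.} The second derivative of $\psi$ served only to bound the variation of $\psi'$. It is enough that each $\phi_i$ be Lipschitz with a derivative of bounded variation, taken one-sided at its jumps. This includes the continuous piecewise linear splines used in two of the three experiments of \cite{LL20}, which Assumption \ref{ass} excludes.
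\item \emph{The whole line.} Bounded support is a strong requirement for a diffusion. Take instead $\Omega=\R$, the mesh $\Delta x\,\mathbb{Z}$, and compactly supported $\phi_i$. Suppose that $u\in W^{2,\infty}$ has first and second derivatives bounded in $L^1(\R)$, uniformly in $t$. Then $K_\psi$, $\psi'$ and $\Psi$ are bounded and have finite variation on $\R$. Lemma \ref{lem:flux} holds because $\nu\partial_xu+J\in W^{1,1}(\R)$ for almost every $t$. Lemma \ref{lem:quad} holds for $w=u$ and $w=\partial_tu$, with $\sup_t\norm{\nabla_{x,t}w(\cdot,t)}_{L^1}$ in place of $D\norm{\nabla_{x,t}w}_\infty$.
\end{itemize}
We have not addressed noisy data, or the growth of $\cH^{-1}$ and $c_\mH^{2,\infty}$ with $n$.

\appendix
\section{Appendix: the quadrature inequality}\label{app}

\begin{lemma}\label{lem:quad}
Let $w$ be Lipschitz on $\Omega\times[0,T]$ and zero on $\partial\Omega\times[0,T]$. Let $f:\Omega\to\R$ have finite variation. If $s,t\in[0,T]$ and $|s-t|\le\Delta t$, then
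\[
\Big|\int_\Omega f(x)w(x,t)\,dx-\Delta x\sum_{m=1}^Mf(x_m)w(x_m,s)\Big|
\le\Big(D\norm{\nabla_{x,t}w}_\infty\norm{f}_\infty+\tfrac12\norm{w}_\infty\Var f\Big)h .
\]
\end{lemma}
\begin{proof}
Replacing $t$ by $s$ changes the integral by at most $D\norm{\partial_tw}_\infty\norm{f}_\infty\Delta t$. Let $F=f\,w(\cdot,s)$. On the cell $[x_{m-1},x_m]$, it differs from $\frac12(F(x_{m-1})+F(x_m))$ by at most half its variation over that cell. Integrating, summing over $m$ and using $F(x_0)=F(x_M)=0$, we get
\[
\Big|\int_\Omega F\,dx-\Delta x\sum_{m=1}^MF(x_m)\Big|\le\frac{\Delta x}{2}\Var F
\le\frac{\Delta x}{2}\Big(D\norm{\partial_xw}_\infty\norm{f}_\infty+\norm{w}_\infty\Var f\Big).
\]
Adding the two errors proves the lemma.
\end{proof}

\end{document}
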